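# The Price of an Expert Budget in Online Merging with Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online expert merging serves each time slot with a weighted average of $K$ experts and learns the weights from feedback. The Tanbr router of Han et al. allows at most $B$ experts per merge, and its reported regret of order $\sqrt T\log T$ shows no dependence on $B$. We determine the cost of this budget when the $V$ task rewards are observed separately and are concave and 1-Lipschitz in the merged parameters. Suppose that the experts are at pairwise distance $\sqrt2$ and that $V\log K\ll\log T\ll B\log(K/B)$. Then the minimax regret is
$$(1+o(1))\,T\sqrt{\frac{\kappa(B/K)}{\log T}},\qquad \kappa(\beta)=\max_{\beta\le s\le1}(1-s)\,\mathrm{kl}(s,\beta),$$
where $\mathrm{kl}$ is the binary relative entropy. The lower bound holds even against merges of $o(B)$ experts. In the same setting we find the leading constant for rewards with $L$-Lipschitz gradients, $L\ge1$, outside a window $L=\sqrt T\,K^{\pm O(V)}$. Across that window the regret jumps by an unbounded factor. No arrangement of experts with the same diameter is asymptotically more than twice as hard.

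## I. Introduction

Averaging the parameters of several experts lets a Mixture of Experts (MoE) layer run at the cost of one expert. Han et al. [1] learn the merging weights with a tree-structured neural bandit, Tanbr. To model limited memory, their constraint (1b) permits at most $B$ nonzero weights. They report regret $O(\tilde d\sqrt T\log T)$, where $\tilde d$ is an effective dimension. Their analysis does not track $B$, and their accuracy experiments take $B=K=8$.

The budget has two effects. *First*, it limits which merges can be served. This causes no regret, because the benchmark obeys the same limit. *Second*, it limits which merges can be tested, since the router learns only about what it deploys. To isolate the second effect we assume concave rewards, which are easy to learn without a budget. We ask:

*How much regret does the budget force on every router, even if rewards are concave and a good merge needs far fewer than $B$ experts?*

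**Table I.** Minimax regret per slot for one task, equidistant experts and concave 1-Lipschitz rewards with $L$-Lipschitz gradient. Lines 2 and 3 hold up to a factor $1+o(1)$ when $\log K\ll\log T\ll B\log(K/B)$.

| Setting | Regret per slot |
|---|---|
| 1. No budget [2] | $\tilde O(\mathrm{poly}(K)/\sqrt T)$ |
| 2. Budget $B$, $L=1$ | $\frac12(\frac1B-\frac1K)$ |
| 3. Budget $B$, nonsmooth or $L\ge K^3\sqrt T$ | $\sqrt{\kappa(B/K)/\log T}$ |

For example, take $B=3K/4$ in line 3, and any horizon that is superpolynomial and subexponential in $K$. Leaving out a quarter of the experts in each slot raises the regret from $T^{1/2+o(1)}$ to $\Theta(T/\sqrt{\log T})$. Our contributions, all for concave Lipschitz rewards, are:

- **A geometric characterization.** For nonsmooth rewards and experts that form a non-obtuse simplex, the minimax regret per slot is the radius within which $T$ faces of the simplex can cover all feasible merges. This holds up to a factor $K^{O(V)}$ in $T$ and an additive $O(K^{-3})$ (Theorem 1).
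- **Exact constants.** For equidistant experts and the horizons above, we compute this radius (Theorem 2). We also give matching bounds for smooth rewards (Theorem 3) and locate the transition at $L=T^{1/2+o(1)}$ (Theorem 4).
- **A small hard instance.** With $K=192$ and $B=8$, every router loses 90% of the attainable reward over $65{,}000$ noiseless slots on one of an explicit family of rewards (Section V).

## II. Related Work

***Convex and Kernel Bandits.*** Without a cardinality constraint, concave rewards admit regret $\tilde O(\mathrm{poly}(K)\sqrt T)$ [2], [3]. Rajaraman and Han [4] recently raised the polynomial factor in the lower bound. Akhavan et al. [5] treat contexts, and Ma and Scarlett [6] give general kernel lower bounds. Our lower bounds need no changing context, and their difficulty comes from the budget.

***Cardinality Constraints.*** The closest work is that of Ito et al. [7] on portfolios with at most $B$ assets. Their $\sqrt T$ bounds under bandit feedback have coefficients exponential in $B$ and nearly match for constant $B$. Similar coefficients arise for nonlinear combinatorial bandits [8]. Sparse actions with linear rewards are studied in [9]. Foster et al. [10] show that online sparse regression remains computationally hard with an enlarged budget. We study the nearly linear phase that precedes the $\sqrt T$ regime and obtain its leading constant for general concave rewards. Our bounds are information-theoretic, allow any ratio $B/K$, and hold against a much sparser benchmark.

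***Sparse Approximation.*** Maurey's lemma [11] and its refinements [12] bound the distance to the union of *all* faces of a given size. Jaggi [13] gives the corresponding $1/B$ barrier for smooth optimization against a dense optimum. Our problem limits the *number* of faces as well. We borrow hidden random sets from value-oracle lower bounds [14], random covering from rate-distortion theory [15], pivotal sampling from [16], and the Laplacian description of non-obtuse simplices from Fiedler [17].

## III. System Model

### A. Preliminaries

The router knows the expert parameters $W_1,\dots,W_K\in\mathbb R^p$. A weight vector $x$ in the probability simplex $\Delta\subset\mathbb R^K$ gives the merged expert $W(x)=\sum_kx_kW_k$. Let $\mathcal X_b\subset\Delta$ be the vectors with at most $b$ nonzero entries, and fix $1\le B<K$. A *face* is a set $A$ of $B$ experts, and $\Delta_A$ denotes the weights supported on it. Unmarked norms are Euclidean, and logarithms are natural.

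**Assumption 1 (Scale).** $\|W_i-W_j\|^2\le2$ for all $i,j$.

It follows that $\|W(x)-W(x')\|\le\min\{\sqrt2,\|x-x'\|_1\}$. The experts are *equidistant* if equality holds in Assumption 1 for all $i\ne j$. In that case their affine hull is isometric to that of the standard basis, and we take $W_k=e_k$.

Affinely independent experts have barycentric coordinate functions $\lambda_k$, which we extend to $\mathbb R^p$ by orthogonal projection. They are *non-obtuse* if $\langle\nabla\lambda_i,\nabla\lambda_j\rangle\le0$ for all $i\ne j$.

For example, let $W_k=W_0+U_k$ with nonzero orthogonal updates $U_k$, and put $\nu=\sum_jU_j/\|U_j\|^2$. Then $\nabla\lambda_k$ is the projection of $U_k/\|U_k\|^2$ onto $\nu^\perp$. The inner products equal $-(\|U_i\|\|U_j\|\|\nu\|)^{-2}$, so these experts are non-obtuse. In particular, equidistant experts are non-obtuse.

### B. Task-Aware Online Inference

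As in [1], in slot $t$ the router sees a distribution $\psi_t$ over $V$ tasks, deploys $x_t\in\mathcal X_B$, and observes the reward vector $f(x_t)\in\mathbb R^V$. We allow additive noise whose coordinates are conditionally centered and 1-sub-Gaussian. The sequence $(\psi_t)$ is arbitrary but fixed in advance.

**Assumption 2 (Rewards).** $f_v(x)=F_v(W(x))$, where $F_v:\mathbb R^p\to\mathbb R$ is concave and 1-Lipschitz and has an $L$-Lipschitz gradient. The router knows $L$. The value $L=\infty$ means that differentiability is not required.

### C. Problem Formulation

The regret is
$$R=\mathbb E\sum_{t\le T}\Big[\max_{x\in\mathcal X_B}\psi_t^\top f(x)-\psi_t^\top f(x_t)\Big].\tag{1}$$
For given experts, let $\mathcal R_L(T)=\inf\sup R/T$. The infimum is over randomized routers, and the supremum is over rewards, task sequences and noise laws. Regret *against $m$ experts*, for $m\le B$, replaces $\mathcal X_B$ by $\mathcal X_m$ in (1). The router keeps its budget $B$.

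We write
$$\beta=\frac BK,\quad\gamma=1-\beta,\quad\Lambda=\log\frac1\beta,\quad r_b=\sqrt{\frac1b-\frac1K},\quad\eta=K^{-3}.$$
The letter $C$ and the constants in $O(\cdot)$ are universal.

## IV. Algorithm Design

### A. Main Idea

Concavity makes optimization inside one face easy. What a face reveals about the others depends on smoothness.

i) **Nonsmooth rewards.** A concave reward can vanish on every face that is far from a hidden target. The router must then try faces blindly.

ii) **Smooth rewards.** One spare place in the budget lets the router measure the derivative toward each absent expert. It then loses only the error of sparse rounding.

Both cases use the same outer procedure.

> **Algorithm 1.**
> 1. Choose an $\ell_1$ net $\Psi$ of radius $\eta$ for the task distributions, with $|\Psi|\le(3/\eta)^V$.
> 2. For each $\psi\in\Psi$, run an optimizer on $g=\psi^\top f$ and store its output $x_\psi$. Answer each query by deploying the merge repeatedly and averaging.
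> 3. In each remaining slot, deploy $x_\psi$ for the $\psi\in\Psi$ nearest to $\psi_t$.

### B. The Two Optimizers

***Face Search.*** Let $d(x,A)$ be the distance from $W(x)$ to $W(\Delta_A)$. Define the *face covering radius*
$$\rho(n)=\min_{|\mathcal A|\le n}\ \max_{x\in\mathcal X_B}\ \min_{A\in\mathcal A}d(x,A),\tag{2}$$
where $\mathcal A$ ranges over families of faces. Face Search maximizes $g$ on each face of an optimal family and returns the best point found.

***Rounded Hedge.*** This optimizer keeps exponential weights [18] over all experts. In each iteration it rounds them without bias to $B-1$ experts. It then estimates the $K$ directional derivatives at the rounded point and uses them as payoffs. It returns the best rounded point.

### C. Theoretical Analysis

Assumptions 1 and 2 are in force throughout. Proofs are in the Appendix.

***Nonsmooth Rewards.*** The learning problem reduces to the covering problem (2) in both directions.

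**Theorem 1.**

(a) If $T\ge K^{CV}$, then $\mathcal R_L(T)\le\rho(T/K^{CV})+C\eta$ for every $L$.

(b) If the experts are non-obtuse and $K^3\sqrt T\le L\le\infty$, then $\mathcal R_L(T)\ge\rho(K^CT)-4\eta$. This also holds with $\mathcal X_m$, $m\le B$, in place of $\mathcal X_B$ in both (1) and (2).

**Theorem 2.** Suppose that $\log K=o(\log n)$ and $\log n=o(B\Lambda)$. For equidistant experts,
$$\rho(n)^2=(1+o(1))\,\frac{\kappa(\beta)}{\log n},$$
and the lower bound is attained on weights with $o(B)$ nonzero entries. For arbitrary experts, $\rho(n)^2$ is at most $\min\{4,1/\beta\}$ times the right side.

***Smooth Rewards.*** Define
$$H_L(r)=\max_{0\le\sigma\le1}\Big(\sigma r-\frac{\sigma^2}{2L}\Big).$$
This equals $Lr^2/2$ if $Lr\le1$, and $r-1/(2L)$ otherwise.

**Theorem 3.**

(a) If $B\ge2$ and $1\le L\le\sqrt T/K^{CV}$, then $\mathcal R_L(T)\le H_L(r_{B-1})+C\eta$.

(b) Let the experts be equidistant, $0<L<\infty$, $0<\zeta<1/2$ and $1\le m\le B$. Then, even against $m$ experts,
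$$\mathcal R_L(T)\ge\big(1-2\zeta-T\beta^{\zeta^2m/4}\big)H_L(r_B).$$

***Minimax Regret.*** Combining these bounds gives the main result.

**Theorem 4.** Consider any sequence of parameters with $V\log K=o(\log T)$ and $\log T=o(B\log(K/B))$. For equidistant experts,
$$\mathcal R_L(T)=(1+o(1))\times\begin{cases}H_L\big(\sqrt{1/B-1/K}\big),&1\le L\le\sqrt T/K^{CV},\\[2mm]\sqrt{\kappa(B/K)/\log T},&K^3\sqrt T\le L\le\infty.\end{cases}$$
Both lower bounds hold against $m$ experts for some $m=o(B)$. For arbitrary experts, the first line remains an upper bound. So does the second, after multiplication by $\min\{2,\sqrt{K/B}\}$.

**Remark.** Lemma 4 shows that $\gamma\Lambda/32\le\kappa(\beta)\le\gamma\Lambda$. Since $H_L(r_B)\le\sqrt{\gamma/B}$, the second line exceeds the first by an unbounded factor. The lower bounds use identical tasks and a constant task distribution. They apply to Tanbr and to every other router that respects the budget, whatever its computing power.

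## V. Performance Evaluation

We run no experiments. Instead, we evaluate an explicit lower bound at $K=192$, the largest expert count in the scalability study of [1].

Take equidistant experts and integers $0\le h<m\le B$. For a set $S$ of $m$ experts, define
$$G_S(x)=\frac1{\sqrt{m-h}}\ \min_{J\subseteq S,\ |J|=m-h}\ \sum_{k\in J}x_k,\qquad \pi=\binom m{h+1}\prod_{i=0}^h\frac{B-i}{K-i}.$$

**Proposition 1.** The reward $G_S$ satisfies Assumption 2 with $L=\infty$, and its maximum on $\mathcal X_B$ is $\sqrt{m-h}/m$. For every router and every $T$, there is an $S$ for which the router collects in expectation at most a fraction $T\pi$ of the optimal total reward, even without noise.

**Table II.** Horizons, rounded down, up to which Proposition 1 forces a 90% loss for $K=192$.

| $B$ | $m$ | $h$ | Optimal reward per slot | Horizon $0.1/\pi$ |
|---|---|---|---|---|
| 8 | 8 | 4 | $1/4$ | $6.5\times10^4$ |
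| 8 | 8 | 7 | $1/8$ | $3.9\times10^{12}$ |
| 48 | 12 | 11 | $1/12$ | $5\times10^6$ |
| 144 | 48 | 47 | $1/48$ | $10^6$ |

***Consequence for $\sqrt T$ Bounds.*** Let $K\ge4$, $m=B$, $h=B-1$ and $T_0=\lfloor\frac12\binom KB\rfloor$. The worst-case regret at horizon $T_0$ is at least $T_0/(2B)$. A guarantee $R\le c\sqrt T\log T$ for all these instances and horizons therefore needs
$$c\ge\frac{\sqrt{T_0}}{2B\log T_0}.$$
This does not rule out a $\sqrt T$ rate for fixed $K$ as $T\to\infty$. It shows that the coefficient, which in [1] contains the effective dimension and a norm parameter, must be at least $\binom KB^{1/2}/\mathrm{poly}(K)$.

## VI. Conclusion

A limit on the number of merged experts can make concave rewards nearly unlearnable for subexponentially many slots, even when a good merge uses a vanishing part of the budget. For equidistant experts, Theorem 4 gives this loss with its leading constant. Two questions remain open: the factor of at most two for other geometries in the nonsmooth case, and the behavior inside the window around $L=\sqrt T$.

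## Appendix

We use two standard facts.

*Nets.* Let $\mathcal N$ be the points of $\mathcal X_B$ whose entries are multiples of $K^{-4}$. Then $|\mathcal N|\le(K^4+1)^K$. Each $x\in\mathcal X_B$ is within $\ell_1$ distance $\eta$ of a point of $\mathcal N$ whose support lies in that of $x$.

*Sampling.* Let $S$ be a uniformly random set of $m$ experts, and let $A$ be a fixed face. The moment generating function of $|A\cap S|$ is at most that of $\mathrm{Bin}(m,\beta)$ [19, Theorem 4]. By Jensen's inequality and Chernoff's bound, every fixed probability vector $(a_A)$ on faces satisfies
$$\Pr\Big(\sum_Aa_A|A\cap S|\ge sm\Big)\le e^{-m\,\mathrm{kl}(s,\beta)},\qquad\beta\le s\le1.\tag{3}$$

### A. Proof of Theorem 1(a)

**Lemma 1.** Suppose that an optimizer makes at most $N$ queries in $\mathcal X_B$. Suppose also that, for every single reward satisfying Assumption 2, its output has expected suboptimality at most $\epsilon$ on $\mathcal X_B$ whenever all answers have error at most $\xi$. Put $M=(3/\eta)^VN$ and $J=\lceil2\xi^{-2}\log(2M/\eta)\rceil$. If $\eta T\ge MJ$, then $\mathcal R_L(T)\le\epsilon+5\eta$.

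*Proof.* Run Algorithm 1 with $J$ repetitions per query. Each $\psi^\top f$ satisfies Assumption 2, and its noise is 1-sub-Gaussian by convexity. So with probability at least $1-\eta$, the run agrees with one whose answers are clipped to within $\xi$ of the truth.

The regret of a slot is at most $\sqrt2$, and it is $\sqrt2$-Lipschitz in $\psi_t$ for the $\ell_1$ norm. Exploration, the failure event and the rounding of $\psi_t$ therefore each cost at most $\sqrt2\eta T$. ∎

**Lemma 2.** On any face $A$, expected suboptimality $O(\eta)$ within $\Delta_A$ is attainable with $K^{O(1)}$ queries in $\Delta_A$, each with error at most $\xi=\eta^2/K^2$.

*Proof.* We use the smoothing method of [20]. The case $B=1$ is trivial. Put $a=\eta/K$ and $\Delta'=(1-\eta)\Delta_A+\eta\mathbf 1_A/B$. Within the affine hull of $\Delta_A$, the ball of radius $a$ around any $x\in\Delta'$ lies in $\Delta_A$.

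The average $g_a(x)$ of $g$ over this ball is concave, and $|g_a-g|\le\eta$. For a uniformly random unit tangent vector $z$, the vector
$$\frac{B-1}{a}\big(g(x+az)-g(x)\big)z$$
has mean $\nabla g_a(x)$ [20] and norm at most $K^{3/2}$. Errors in the answers change it by at most $2\eta$.

After $K^3/\eta^2$ steps of projected stochastic gradient ascent on $\Delta'$, the average iterate has expected suboptimality $O(\eta)$ for $g_a$. Passing to $g$ and to $\Delta_A$ costs another $O(\eta)$. ∎

Take an optimal family of $n\le\min\{T/K^{CV},2^K\}$ faces. Apply Lemma 2 to each, query the outputs, and return the best. One of these faces is within $\rho(T/K^{CV})$ of a maximizer. The expected suboptimality is therefore at most $\rho(T/K^{CV})+O(\eta)$. Since $\log n\le K$, Lemma 1 requires only $T\ge nK^{O(V)}$, which holds for large $C$. ∎

### B. Proof of Theorem 1(b)

**Lemma 3.** Let the experts be non-obtuse. For every $x\in\Delta$ and every face $A$, there is a 1-Lipschitz affine function $\ell_{x,A}$ that is nonnegative on $W(\Delta)$, zero on $W(\Delta_A)$, and at least $d(x,A)$ at $W(x)$.

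*Proof.* Projecting $W(x)$ onto $W(\Delta_A)$ gives a 1-Lipschitz affine function $\ell_0$ with $\ell_0\le0$ on $W(\Delta_A)$ and $\ell_0(W(x))=d(x,A)$. Put $c_k=\ell_0(W_k)$.

The vector $\sum_kc_k\nabla\lambda_k$ is an orthogonal projection of $\nabla\ell_0$, so its norm is at most 1. Since $\sum_k\nabla\lambda_k=0$,
$$\Big\|\sum_kc_k\nabla\lambda_k\Big\|^2=\sum_{i<j}-\langle\nabla\lambda_i,\nabla\lambda_j\rangle\,(c_i-c_j)^2.$$
The coefficients on the right are nonnegative. Replacing each $c_k$ by $c_k^+=\max\{c_k,0\}$ therefore cannot increase the norm. Take $\ell_{x,A}=\sum_kc_k^+\lambda_k$. ∎

Fix a router whose worst-case regret per slot against $m$ experts is $\bar R\ge0$, and put $\epsilon=\bar R+3\eta$. In all instances below, $\psi_t$ is constant, and all tasks share one reward and one $N(0,1)$ noise sample per slot. The *null run* uses the zero reward. Let $A_t$ be the first face, in a fixed order, that contains the support of $x_t$.

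Fix $x\in\mathcal X_m$, and call a face *far* if $d(x,A)>\epsilon$. Let $p(x)$ be the probability in the null run that some $A_t$ is not far. We claim that
$$p(x)\ge\eta/2.\tag{4}$$

If no face is far, then $p(x)=1$. Otherwise $\epsilon\le\sqrt2$, and we set $G=\min_{A\text{ far}}\ell_{x,A}$. This function is concave and 1-Lipschitz. It vanishes on every far face and exceeds $\epsilon$ at $W(x)$. With the same randomness, the run on $G$ agrees with the null run until it first uses a face that is not far. It therefore uses such a face with probability $p(x)$.

If $L=\infty$, put $F=G$. Otherwise take the Moreau envelope
$$F(w)=\max_{w'}\Big(G(w')-\frac L2\|w-w'\|^2\Big).$$
It satisfies Assumption 2, and $G\le F\le G+1/(2L)$. By the chain rule, the runs on $F$ and $G$ have relative entropy at most $T/(8L^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt T/(4L)\le\eta/4$.

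Under $F$, a slot on a far face loses at least $\epsilon-\eta/2$ relative to $x$. Every slot loses at least $-\sqrt2$. Hence
$$\bar R\ge\epsilon-\eta/2-2\sqrt2\,\big(p(x)+\eta/4\big),$$
which gives (4).

Now pool the faces from $J=\lceil2\eta^{-1}(1+\log|\mathcal N|)\rceil\le K^C$ independent null runs. By (4) and a union bound, with positive probability every point of $\mathcal N\cap\mathcal X_m$ is within $\epsilon$ of a pooled face. Thus at most $JT$ faces cover $\mathcal X_m$ within $\epsilon+\eta=\bar R+4\eta$. ∎

### C. Proof of Theorem 2

**Lemma 4.** Let $0<\zeta\le1$ and $q=\beta^{1+\zeta}$. Then:

(i) $\mathrm{kl}(\beta+\zeta\gamma,\beta)\ge\zeta^2\Lambda/4$, and $\gamma\Lambda/32\le\kappa(\beta)\le\gamma\Lambda$.

(ii) $\mathrm{kl}(\beta,q)\ge\zeta^2\beta\Lambda/4$.

(iii) $1-q\le2\gamma$, and $\kappa(q)\le(1+64\zeta)\kappa(\beta)$.

*Proof.* We use the identity $\mathrm{kl}(s,a)=\int_a^s\frac{s-t}{t(1-t)}\,dt$.

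(i) Restricting the integral to $t\le\beta+\zeta\gamma/2$ gives at least $\frac\zeta2\log(1+\frac{\zeta\gamma}{2\beta})$. By concavity of the logarithm, this is at least $\zeta^2\Lambda/4$. The choice $\zeta=1/2$ bounds $\kappa$ from below. The upper bound follows from $1-s\le\gamma$ and $\mathrm{kl}(s,\beta)\le\Lambda$.

(ii) Substitute $t=\beta e^{-u}$. Since $(1-e^{-u})/u$ is decreasing,
$$\mathrm{kl}(\beta,q)=\beta\int_0^{\zeta\Lambda}\frac{1-e^{-u}}{1-e^{-\Lambda-u}}\,du\ge\beta\int_0^{\zeta\Lambda}\frac{u}{2\Lambda}\,du=\frac{\zeta^2\beta\Lambda}4.$$

(iii) We have $1-q\le1-\beta^2\le2\gamma$. For $s\ge\beta$, we have $\mathrm{kl}(s,q)\le\mathrm{kl}(s,\beta)+\zeta\Lambda$. For $q\le s\le\beta$, we have $\mathrm{kl}(s,q)\le\mathrm{kl}(\beta,q)\le\zeta\Lambda$. Hence $\kappa(q)\le\kappa(\beta)+2\zeta\gamma\Lambda$, and (i) finishes the proof. ∎

Put $\epsilon^2=\kappa(\beta)/\log n$. Since $B\Lambda\le\min\{B\log K,K-B\}$, the hypotheses force $B\to\infty$ and $K-B\to\infty$. Lemma 4(i) also gives
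$$K^{-2}\le\gamma/B=o(\epsilon^2).\tag{5}$$

***Lower Bound.*** Let $s$ attain $\kappa(\beta)$, and put $D=\mathrm{kl}(s,\beta)$. By Lemma 4(i), $\Lambda/32\le D\le\log K$. Hence $m=\lfloor(\log n)/D\rfloor+1$ is $o(B)$.

Consider any $n$ faces. Since $ne^{-mD}<1$, inequality (3) yields a set $S$ of size $m$ that meets each of them in fewer than $sm$ experts. For $x=\mathbf 1_S/m$ and equidistant experts, each of these faces satisfies
$$d(x,A)^2\ge\sum_{k\notin A}x_k^2\ge\frac{1-s}m\ge\frac{\kappa(\beta)}{\log n+\log K}.$$

***Upper Bound.*** Fix $\zeta\in(0,1/4)$, and put $q=\beta^{1+\zeta}$ and $I=(1-2\zeta)\log n$. Under the law $P$, a random set $Z$ contains each expert independently with probability $q$. We show that $n$ independent samples give a cover.

*Step 1: tilt toward a target.* Fix $x\in\mathcal X_B$. Let $s_k$ be the largest number in $[q,1]$ with $\mathrm{kl}(s_k,q)\le Ix_k$. Under the law $Q$, the set $Z$ contains expert $k$ independently with probability $s_k$. Then $\mathrm{KL}(Q\|P)\le I$.

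For each $k$, either $s_k=1$ or $\mathrm{kl}(s_k,q)=Ix_k$. With $c_q=\min\{4,1/q\}$, this gives
$$(1-s_k)x_k\le\frac{\kappa(q)}I,\qquad\frac{(1-s_k)x_k}{s_k}\le\frac{c_q\kappa(q)}I.\tag{6}$$
Only the constant 4 for $s_k<1/2$ needs an argument. The ratio $\mathrm{kl}(s,q)/s$ has derivative $s^{-2}\log\frac{1-q}{1-s}\ge0$ on $[q,1)$. Therefore $\mathrm{kl}(s_k,q)/s_k\le2\,\mathrm{kl}(1/2,q)\le4\kappa(q)$. Note also that $c_q\le4^\zeta c_\beta$.

*Step 2: bound the distance under $Q$.* Let $A$ be any face containing $Z$.

For equidistant experts, spread the mass of $x$ outside $A$ evenly over $A$. This gives
$$d(x,A)^2\le U:=\sum_{k\notin Z}\big(x_k^2+x_k/B\big).$$
By (6) and Lemma 4(iii), $\mathbb E_QU\le\kappa(q)/I+2\gamma/B$.

For arbitrary experts, put $z_k=x_k\mathbf 1\{k\in Z\}/s_k$ and $\bar z=\sum_kz_k$. When $\bar z>0$, the weights $z/\bar z$ give
$$d(x,A)^2\le U'/\bar z^2,\qquad U':=\Big\|\sum_kz_k(W_k-W(x))\Big\|^2.$$
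The sum has mean zero and independent terms. Moreover,
$$\sum_kx_k\|W_k-W(x)\|^2=\frac12\sum_{i,j}x_ix_j\|W_i-W_j\|^2\le1.$$
So (6) gives $\mathbb E_QU'\le c_q\kappa(q)/I$. It also gives $\mathrm{Var}_Q(\bar z)\le4\kappa(q)/I=o(1)$, while $\mathbb E_Q\bar z=1$.

Set $c=1$ for equidistant experts and $c=c_\beta$ otherwise. Apply Markov's inequality to $U$ or $U'$ at $1+\zeta$ times the bound on its mean, and Chebyshev's inequality to $\bar z$. By (5) and Lemma 4(iii), the event
$$\mathcal E=\big\{d(x,A)^2\le(1+O(\zeta))\,c\,\epsilon^2\text{ for every face }A\supseteq Z\big\}$$
satisfies $Q(\mathcal E)\ge\zeta/(1+\zeta)-o(1)$, uniformly in $x$.

*Step 3: change the measure.* Under $Q$, the log-likelihood ratio $\Gamma=\log(Q(Z)/P(Z))$ is a sum of independent terms $\Gamma_k$. They satisfy $\Gamma_k\le b:=2\log K$ and $\mathbb E_Qe^{-\Gamma_k}\le1$.

For $y\le b$ we have $y^2\le(2+b)(e^{-y}-1+y)$. This follows from Taylor's formula when $y\le0$, and from $e^{-y}\ge\frac{2-y}{2+y}$ when $y\ge0$. Hence
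$$\mathrm{Var}_Q(\Gamma)\le(2+b)I=o(\log^2n).$$
So $\Gamma\le(1-\zeta)\log n$ with $Q$-probability $1-o(1)$. It follows that eventually $P(\mathcal E)\ge\frac\zeta2n^{\zeta-1}$.

By Chernoff's bound and Lemma 4(ii), $P(|Z|>B)\le e^{-\zeta^2B\Lambda/4}$, which is eventually at most $1/n$. Thus
$$P(\mathcal E\text{ and }|Z|\le B)\ge\tfrac\zeta4n^{\zeta-1}.$$

*Step 4: cover.* Draw $n$ sets from $P$. Discard those larger than $B$, and complete the others to faces. The probability that some $x\in\mathcal N$ has no retained set satisfying its event $\mathcal E$ is at most $|\mathcal N|e^{-\zeta n^\zeta/4}$. This tends to zero, because $n^\zeta$ exceeds every fixed power of $K$. Therefore
$$\rho(n)\le(1+O(\zeta))\sqrt c\,\epsilon+\eta.$$
By (5), $\eta=o(\epsilon)$. Letting $\zeta\to0$ completes the proof. ∎

### D. Proof of Theorem 3(a)

We first record the variance of pivotal sampling [16] in our normalization.

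**Lemma 5.** For $x\in\Delta$ and $1\le b\le K$, there is a random $\hat x\in\mathcal X_b$ with $\mathbb E\hat x=x$ and $\mathbb E\|W(\hat x)-W(x)\|^2\le r_b^2$.

*Proof.* We may assume that $x\notin\mathcal X_b$. By continuity, there is a $\tau>0$ for which the numbers $y_k=\min\{x_k,\tau\}$ sum to $b\tau$. Note that $b\tau\le1$.

While two coordinates $i,j$ lie in $(0,\tau)$, take a mean-zero step along $e_i-e_j$ that ends when one of them reaches $0$ or $\tau$. These steps preserve $\sum_k\min\{x_k,\tau\}=b\tau$. The process therefore stops with exactly $b$ nonzero coordinates.

Each step $\delta$ satisfies $\|\sum_k\delta_kW_k\|\le\|\delta\|$ by Assumption 1. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give
$$\mathbb E\|W(\hat x)-W(x)\|^2\le\mathbb E\|\hat x-x\|^2=\sum_ky_k(\tau-y_k)\le(b\tau)^2\Big(\frac1b-\frac1K\Big).\qquad∎$$

Let $g=F\circ W$, and let $x^*$ maximize $g$ on $\Delta$. Put $a=\eta/L$, $\xi=\eta a$ and $n=\lceil\eta^{-2}\log K\rceil$.

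In iteration $i\le n$, round the Hedge weights $p_i$ to $\hat x_i\in\mathcal X_{B-1}$ by Lemma 5. Query $\hat x_i$ and the $K$ points $(1-a)\hat x_i+ae_k\in\mathcal X_B$. Write $u_i=\nabla F(W(\hat x_i))$. The difference quotients estimate $\langle u_i,W_k-W(\hat x_i)\rangle$ within $La+2\xi/a=3\eta$, and they lie in $[-2,2]$.

On every sequence of such payoffs, Hedge has regret $O(\sqrt{n\log K})$ [18]. Consequently,
$$\frac1n\sum_i\langle u_i,W(x^*)-W(p_i)\rangle\le O(\eta).\tag{7}$$

Let $u^*=\nabla F(W(x^*))$. The standard inequality for smooth concave functions [21, Theorem 2.1.5] gives
$$g(x^*)-g(\hat x_i)\le\langle u_i,W(x^*)-W(p_i)\rangle+\langle u_i,W(p_i)-W(\hat x_i)\rangle-\frac{\|u_i-u^*\|^2}{2L}.$$

Condition on the past, and put $\sigma^2=\mathbb E\|u_i-\mathbb Eu_i\|^2$. Then $\sigma\le1$ and $\sigma^2\le\mathbb E\|u_i-u^*\|^2$. Since the rounding is unbiased, the Cauchy–Schwarz inequality bounds the mean of the last two terms by
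$$\sigma r_{B-1}-\frac{\sigma^2}{2L}\le H_L(r_{B-1}).$$

By (7), the point $\hat x_i$ with the best observed value has expected suboptimality at most $H_L(r_{B-1})+O(\eta)$. Lemma 1 applies once $T\ge K^{O(V)}L^2$. ∎

### E. Proof of Theorem 3(b)

Write $r=r_B$, $\sigma=\min\{1,Lr\}$ and $H=H_L(r)$. Then $H=\sigma r-\sigma^2/(2L)\ge\sigma r/2$.

For each face $A$, put $y_A=(\mathbf 1_A/B-\mathbf 1/K)/r$. This is a unit vector, and $\langle y_A,x\rangle=r$ for $x\in\Delta_A$. Let $\mathcal Y$ be the convex hull of the vectors $\sigma y_A$. It contains their average, which is $0$. For a set $S$ of $m$ experts, put $x^S=\mathbf 1_S/m$ and
$$\mathcal Y_S=\{y\in\mathcal Y:\langle y,x^S\rangle\le\zeta\sigma r\}.$$

Define
$$F_0(w)=\min_{y\in\mathcal Y}\Big(\frac{\|y\|^2}{2L}-\langle y,w\rangle\Big),$$
and define $F_S$ by the same formula over $\mathcal Y_S$. Each function is concave, and its gradient is minus the projection of $Lw$ onto the corresponding set. Both therefore satisfy Assumption 2. Taking $y=\sigma y_A$, taking $y=0$, and using the definition of $\mathcal Y_S$ give, respectively,
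$$F_0\le-H\text{ on }\mathcal X_B,\qquad F_S\le0,\qquad F_S(x^S)\ge-2\zeta H.$$

Fix a query $x$, and let $y=\sigma\sum_Aa_Ay_A$ attain $F_0(x)$. Then $F_S(x)=F_0(x)$ unless $y\notin\mathcal Y_S$. Since $Br^2=\gamma$,
$$\langle y_A,x^S\rangle=\frac r\gamma\Big(\frac{|A\cap S|}m-\beta\Big).$$
So $y\notin\mathcal Y_S$ means that $\sum_Aa_A|A\cap S|>(\beta+\zeta\gamma)m$. For uniformly random $S$, this has probability at most $\beta^{\zeta^2m/4}$, by (3) and Lemma 4(i).

Run the router without noise, with every task equal to $F_0$, and draw $S$ independently. With probability at least $1-T\beta^{\zeta^2m/4}$, the run on $F_S$ is identical and earns at most $-H$ in every slot. Otherwise it earns at most $0$. Comparing with $x^S$ and averaging over $S$ proves the bound. ∎

### F. Proof of Theorem 4

The hypotheses give $\log(TK^{\pm CV})=(1+o(1))\log T$. The second line, and its version for arbitrary experts, therefore follow from Theorems 1 and 2. The terms $O(\eta)$ are negligible by (5).

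For the first line, $B\to\infty$ and $K-B\to\infty$, so $r_{B-1}/r_B\to1$. We have $H_L(cr)\le c^2H_L(r)$ for $c\ge1$. For $L\ge1$ we also have $H_L(r_B)\ge r_B^2/2\ge1/(2K^2)$, so $\eta$ is again negligible. Theorem 3(a) now gives the upper bound.

In Theorem 3(b), take $m=\lceil8\log T/(\zeta^2\Lambda)\rceil$, with $\zeta\to0$ slowly enough that $m=o(B)$. Then $T\beta^{\zeta^2m/4}\le1/T$, which gives the lower bound. ∎

### G. Proof of Proposition 1

The function $G_S$ is a minimum of linear forms of norm 1, so it is concave and 1-Lipschitz. On $\Delta$ it lies between $0$ and $\sqrt{m-h}/m$, and it attains the upper value at $\mathbf 1_S/m$. It vanishes unless the support of $x$ contains $h+1$ members of $S$.

For fixed $x\in\mathcal X_B$ and uniformly random $S$, that event has probability at most $\pi$, by a union bound. Couple the run on $G_S$ with the run on the zero reward. With probability at least $1-T\pi$, the two agree throughout and earn nothing. Averaging over $S$ proves the claim. ∎
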